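# THE EXACT RANGE OF STEP SIZES IN A GENERAL ITERATIVE ALGORITHM FOR SPLIT VARIATIONAL INCLUSION AND PSEUDOCONTRACTIVE FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung proved strong convergence of a hybrid steepest descent algorithm for a split variational inclusion problem coupled with a continuous pseudocontractive mapping in Hilbert spaces, using step sizes $\eta_n<1/\|A\|^2$. We determine how large these steps can be. Keep his conditions on the descent weights $\alpha_n$ and the relaxation parameters $\beta_n$, and let $\inf\eta_n>0$. Then the algorithm converges strongly to the selected solution, for all consistent problems and all resolvent parameters bounded away from zero, if and only if for every $\varepsilon>0$ the sums of
$$\Big(\eta_n\|A\|^2-\frac{2+4\beta_n}{1+\beta_n}\Big)_+^2-\varepsilon\alpha_n$$
over intervals of indices are bounded above. If the operator in the second space is a subdifferential, and its resolvent parameter and $\eta_n$ vary slowly, convergence also holds when $\eta_n\|A\|^2\le4$ and $\limsup(1-\beta_n)\eta_n\|A\|^2<2$. This second range is exact for constant $\beta_n$ and $\eta_n$.

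**Keywords.** Hybrid steepest descent method; Maximal monotone operator; Pseudocontractive mapping; Split variational inclusion problem; Step size.

## 1. Introduction

Consider maximal monotone operators $B_1$ and $B_2$ on real Hilbert spaces $H_1$ and $H_2$, a bounded linear operator $A:H_1\to H_2$, and $L=\|A\|^2$. The split variational inclusion problem (SVIP) asks for a point $x$ with
$$0\in B_1x\quad\text{and}\quad 0\in B_2(Ax). \tag{1.1}$$
It contains the split feasibility problem of Censor and Elfving [6] and is a basic case of the problem of Moudafi [13]. We write $\Gamma$ for its solution set and $J^B_\lambda=(I+\lambda B)^{-1}$.

In 2012, Byrne et al. [4] solved (1.1) by iterating $J_\lambda^{B_1}(I+\eta A^*(J_\lambda^{B_2}-I)A)$ with $0<\eta<2/L$. Kazmi and Rizvi [10] then added a fixed point constraint given by a nonexpansive mapping.

In 2022, Jung [9] treated a continuous pseudocontractive mapping $T$. Combining Yamada's method [17] with the resolvent $T_r$ used by Zegeye [18], he considered
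$$\begin{cases}z_n=J^{B_1}_{\lambda_n}(x_n+\eta_nA^*(J^{B_2}_{\nu_n}-I)Ax_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}(\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)z_n).\end{cases}\tag{1.2}$$
His Theorem 3.1 gives strong convergence to the solution of the variational inequality for $\mu G-\gamma V$ over $\Gamma\cap Fix(T)$. It assumes that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\{\beta_n\}$ stays in a compact subset of $(0,1)$. The sequences $\{r_n\},\{\lambda_n\},\{\nu_n\},\{\eta_n\}$ must be bounded away from zero and must vary slowly, meaning that their successive differences tend to zero. Finally, $\eta_nL<1$.

In 2026, Sulaver [16] found how fast the parameters of a related split viscosity iteration may tend to zero. The upper bound on the step in the application to (1.1) given there is again $1/L$.

The closest results on long steps are the composition rules of Giselsson and Moursi [7], Bartz et al. [2], and Cegielski [5]. They imply that one step of (1.2), with $\alpha_n$ replaced by $0$, is an averaged mapping when $\eta_nL<\Theta(\beta_n)$, where
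$$\Theta(\beta)=\frac{2+4\beta}{1+\beta}\in(2,3).$$
Steps that stay uniformly below this value are therefore within reach of known techniques, such as that of Maingé [12]. These rules give no averagedness at or above $\Theta(\beta_n)$.

In this paper, we characterize the admissible sequences $\{\eta_n\}$ with $\inf\eta_n>0$, under Jung's conditions on $\{\alpha_n\}$ and $\{\beta_n\}$ and for arbitrary resolvent parameters bounded away from zero. The value $\Theta(\beta_n)$ itself is admissible. It may also be exceeded at every iteration by $o(\sqrt{\alpha_n})$, and by any fixed amount at sufficiently sparse iterations. We then obtain a larger range of slowly varying steps, reaching $4/L$ for suitable $\beta_n$, when $B_2$ is a subdifferential and $\{\nu_n\}$ also varies slowly. For constant $\beta_n$ and $\eta_n$, both ranges are determined exactly, including their endpoints.

## 2. Preliminaries

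Let $H$ be a real Hilbert space. We write $t_+=\max\{t,0\}$, $\bar\beta=1-\beta$, and $\mathrm i=\sqrt{-1}$. Complex Hilbert spaces are regarded as real ones, and $N_Q$ denotes the normal cone operator of a closed convex set $Q$.

A mapping $T:H\to H$ is *pseudocontractive* if $I-T$ is monotone. A mapping $F$ is *$\sigma$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y$.

**Lemma 2.1** ([3]). *Let $B$ be maximal monotone on $H$ and let $\lambda>0$.*

(i) *$J=J_\lambda^B$ is single-valued and defined on $H$, and $(x-Jx)/\lambda\in B(Jx)$. If $0\in B0$, then $\langle x-Jx,Jx\rangle\ge0$, that is, $\|Jx-x/2\|\le\|x\|/2$.*

(ii) *$B^{-1}0$ is closed and convex. If $v_n\in Bx_n$, $x_n\rightharpoonup x$ and $v_n\to0$, then $0\in Bx$.*

(iii) *Continuous monotone mappings on $H$ and subdifferentials of proper lower semicontinuous convex functions $\psi$ are maximal monotone. The point $J^{\partial\psi}_\lambda x$ minimizes $\lambda\psi+\frac12\|x-\cdot\|^2$.*

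For a continuous pseudocontractive $T:H\to H$, the mapping $T_r$ of [9, 18] equals $J_r^{I-T}$.

**Lemma 2.2.** *For $x,p,v\in H$ with $x\ne0$,*
$$\|p-v\|\le\|p\|-\frac{\langle v,x\rangle}{\|x\|}+\frac{2\|v\|\,\|p-v-x\|}{\|x\|}.$$

*Proof.* The case $p=v$ is clear. Otherwise let $e=(p-v)/\|p-v\|$. Then $\|p-v\|\le\|p\|-\langle v,e\rangle$ and $\big\|e-x/\|x\|\big\|\le2\|p-v-x\|/\|x\|$. □

The next two lemmas compute the largest factor by which one step can increase the distance to a solution. The reduction to products of discs is the scaled relative graph technique of Ryu et al. [14]; see also Huang et al. [8].

Let $\mathbb D=\{\zeta\in\mathbb C:|\zeta|^2\le\operatorname{Re}\zeta\}$. For $0<\beta<1$ and $h,s,t>0$, put
$$\ell(\beta,h)=\max_{\zeta_0,\zeta_1,\zeta_2\in\mathbb D}\big|\beta+\bar\beta\zeta_1\zeta_2(1-h\zeta_0)\big|, \tag{2.1}$$
$$m(\beta,h;s,t)=\beta+\frac{\bar\beta}{(1+\mathrm is)^2}\Big(1+\frac{\mathrm iht}{1-\mathrm it}\Big).$$
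The function $\ell$ is continuous and nondecreasing in $h$, and $\ell\ge\max\{1,\bar\beta h-1\}$.

**Lemma 2.3.** *Put $\delta=(h-\Theta(\beta))_+$. The limits below are uniform for $\beta$ in compact subsets of $(0,1)$.*

(i) *$\ell(\beta,h)=1$ if and only if $\delta=0$. As $\delta\to0$,*
$$\log\ell(\beta,h)=(1+o(1))\frac{\bar\beta(1+\beta)^2}{16\beta^2}\,\delta^2. \tag{2.2}$$

(ii) *The closure of $\{m(\beta,h;s,t):s,t>0\}$ contains a number $M(\beta,h)$ of modulus $\ell(\beta,h)$ such that $M(\beta,h)\to1$ as $\delta\to0$.*

*Proof.* (i) If $h\le2$, then $|1-h\zeta_0|\le1$, so $\ell=1$. Let $h>2$ and $P=\bar\beta(h/2-1)$.

Write $\chi=\zeta_1\zeta_2$ and $v=|\chi|$. We have $|\zeta_j|\le\cos\phi_j$, where $\phi_j=\arg\zeta_j$, and $2\cos\phi_1\cos\phi_2\le1+\cos(\phi_1+\phi_2)$. Hence $\operatorname{Re}\chi\ge2v^2-v$, with equality when $\zeta_1=\zeta_2\in\partial\mathbb D$. For fixed $\chi$, the numbers in (2.1) fill the disc with center $\beta-P\chi$ and radius $(P+\bar\beta)v$. Thus
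$$\ell(\beta,h)=\max_{0\le v\le1}\varphi(v),\qquad \varphi(v)=(P+\bar\beta)v+\sqrt{\Delta(v)},$$
where $\Delta(v)=(\beta-Pv)^2+4\beta Pv(1-v)$.

Put $P_0=\beta\bar\beta/(1+\beta)<\beta$, so that $P-P_0=\bar\beta(h-\Theta(\beta))/2$. For $0<P<\beta$, direct calculation gives
$$\varphi(1)=1,\qquad\varphi'(1)=-\frac{(1+\beta)(P-P_0)}{\beta-P},\qquad\varphi''(v)=-\frac{4\beta^3P}{\Delta(v)^{3/2}}<0.$$
So $\ell=1$ for $P\le P_0$ and $\ell>1$ for $P_0<P<\beta$. By monotonicity, $\ell>1$ for all $P>P_0$.

As $P\downarrow P_0$, the maximizer is $v=1-O(\delta)$, and Taylor's formula gives
$$\ell-1=(1+o(1))\frac{\varphi'(1)^2}{2|\varphi''(1)|}.$$
Since $\beta-P_0=2\beta^2/(1+\beta)$, this is (2.2).

(ii) If $\delta=0$, take $M=1$, the limit as $s,t\to0$. Otherwise choose a maximizer in (2.1) with $\zeta_1=\zeta_2\in\partial\mathbb D$ and $\zeta_0\in\partial\mathbb D$. Conjugate $\zeta_0$ or $\zeta_1=\zeta_2$, if necessary, so that they lie in the closed lower half-plane. Then $\zeta_1^2$ and $1-h\zeta_0$ have arguments of opposite signs, so the modulus in (2.1) has not decreased.

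Let $M$ be the resulting number. It lies in the stated closure, because $1/(1+\mathrm is)$ and $-\mathrm it/(1-\mathrm it)$ each run through the open lower half of $\partial\mathbb D$. As $\delta\to0$, we have $v\to1$ and hence $\chi\to1$. The argument of $M$ is that of $\beta-P\chi$, which tends to $0$. Therefore $M\to1$. □

By (i), continuity and monotonicity, the following holds for $\beta$ in a compact subset of $(0,1)$ and each $\delta>0$:
$$\ell(\beta,h)\text{ is bounded away from }1\text{ on }\{h\ge\Theta(\beta)+\delta\}. \tag{2.3}$$

**Lemma 2.4.** *If $x,a,z\in H$ satisfy $\|a\|^2\le h\langle a,x\rangle$ and $\langle x-a-z,z\rangle\ge0$, then*
$$\big\|\beta x+\tfrac12\bar\beta z\big\|+\tfrac12\bar\beta\|z\|\le\ell(\beta,h)\|x\|.$$

*Proof.* If $x=0$, then $a=z=0$, so assume $\|x\|=1$. The left side is the maximum of $\|\beta x+\bar\beta w\|$ over all $w$ with $\langle z-w,w\rangle\ge0$. It suffices to consider $w\ne0$. Then $z$ and $u=x-a$ are also nonzero.

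Let $\phi,\phi_1,\phi_2,\phi_3$ be the angles of the pairs $(x,u)$, $(u,z)$, $(z,w)$, $(u,w)$. The number $1-\|u\|e^{\mathrm i\phi}$ has modulus $\|a\|$ and real part $\langle a,x\rangle$, so it equals $h\zeta_0$ with $\zeta_0\in\mathbb D$. Since $\phi_3\le\phi_1+\phi_2\le\pi$,
$$\|w\|/\|u\|\le\cos\phi_1\cos\phi_2\le\cos^2(\phi_3/2).$$
Thus $\zeta_1=\zeta_2=(\|w\|/\|u\|)^{1/2}e^{-\mathrm i\phi_3/2}$ belongs to $\mathbb D$. The angle between $x$ and $w$ is at least $|\phi-\phi_3|$, whence
$$\|\beta x+\bar\beta w\|\le\big|\beta+\bar\beta\|w\|e^{\mathrm i(\phi-\phi_3)}\big|=|\beta+\bar\beta\zeta_1\zeta_2(1-h\zeta_0)|\le\ell(\beta,h).\qquad\square$$

## 3. Iterative Algorithms

By a *problem* we mean data with the following properties:

- $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is bounded and linear, and $L=\|A\|^2>0$;
- $B_1$ and $B_2$ are maximal monotone on $H_1$ and $H_2$;
- $T:H_1\to H_1$ is continuous and pseudocontractive;
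- $G,V:H_1\to H_1$ are Lipschitzian, $\mu,\gamma>0$, and $F=\mu G-\gamma V$ is $\sigma$-strongly monotone with $\sigma>0$;
- $\Omega=\Gamma\cap Fix(T)\ne\emptyset$.

These properties follow from the standing assumptions of [9]. Since $\Omega$ is closed and convex, there is a unique $q\in\Omega$ with
$$\langle Fq,p-q\rangle\ge0\quad\text{for all }p\in\Omega. \tag{3.1}$$

We study algorithm (1.2) with $\alpha_n,\beta_n\in(0,1)$, under the conditions

(C1) $\lim_{n\to\infty}\alpha_n=0$;

(C2) $\sum_{n=0}^\infty\alpha_n=\infty$;

(C3) $0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1$;

(C4) $\inf_n\eta_n>0$;

(C5) $\inf_n\min\{r_n,\lambda_n,\nu_n\}>0$.

Put
$$h_n=\eta_nL,\qquad\delta_n=(h_n-\Theta(\beta_n))_+,\qquad\ell_n=\ell(\beta_n,h_n),\qquad\omega_n=\bar\beta_n\alpha_n.$$
With $\mathcal I$ ranging over the finite intervals of nonnegative integers and $\inf\emptyset=\infty$, define
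$$\Lambda=\inf\Big\{s\ge0:\ \sup_{\mathcal I}\sum_{n\in\mathcal I}(\log\ell_n-s\omega_n)<\infty\Big\}.$$
This is an upper Bohl exponent, with time measured by $\sum\omega_n$.

**Theorem 3.1.** *Fix $L>0$ and sequences $\{\alpha_n\},\{\beta_n\},\{\eta_n\}$ satisfying* (C1)–(C4). *Consider problems with $\|A\|^2=L$.*

(i) *If $\Lambda<\sigma$ and* (C5) *holds, then the sequence (1.2) converges strongly to $q$ for every $x_0$.*

(ii) *If $0<\sigma<\Lambda$, there are a problem with this $\sigma$, parameters $r_n,\lambda_n,\nu_n\ge1$, and a point $x_0$ for which $\{x_n\}$ is unbounded.*

(iii) *We have $x_n\to q$ for all problems, all resolvent parameters satisfying* (C5)*, and all $x_0$ if and only if*
$$\sup_{\mathcal I}\sum_{n\in\mathcal I}\Big[\Big(\eta_nL-\frac{2+4\beta_n}{1+\beta_n}\Big)_+^2-\varepsilon\alpha_n\Big]<\infty\quad\text{for every }\varepsilon>0. \tag{3.2}$$

*Proof.* For (i), translate $H_1$ by $q$ and $H_2$ by $Aq$, so that $q=0$. Put
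$$p_n=J^{B_2}_{\nu_n}Ax_n,\quad g_n=Ax_n-p_n,\quad f_n=\mu Gz_n-\gamma Vx_n,\quad y_n=z_n-\alpha_nf_n,\quad w_n=T_{r_n}y_n,$$
$$a_n=\eta_nA^*g_n,\quad b_n=x_n-a_n-z_n,\quad c_n=y_n-w_n,\quad d_n=a_n+b_n+c_n.$$
Then $x_{n+1}=x_n-\bar\beta_n(d_n+\alpha_nf_n)$. Put also
$$t_n=\|x_n\|,\qquad e_n=\|g_n\|+\|a_n\|+\|b_n\|+\|c_n\|,$$
$$s_n=\eta_n\langle g_n,p_n\rangle+\langle b_n,z_n\rangle,\qquad R_n=\alpha_n\|f_n\|(e_n+\alpha_n\|f_n\|).$$
By Lemma 2.1, both terms of $s_n$ and the number $\langle c_n,w_n\rangle$ are nonnegative. Moreover,
$$\|a_n\|^2\le h_n\eta_n\|g_n\|^2\le h_n\langle a_n,x_n\rangle. \tag{3.3}$$

If $\Lambda<\infty$, then $\{\ell_n\}$ is bounded, and hence so is $\{h_n\}$. Steps 1 and 2 use only (C1)–(C5), (3.3) and the boundedness of $\{h_n\}$.

**Step 1.** We derive the basic estimates.

By (3.3), $\|a_n\|\le h_nt_n$ and $\eta_n\|g_n\|^2\le h_nt_n^2$. By Lemma 2.1, $\|z_n\|,\|b_n\|\le\|x_n-a_n\|$ and $\|w_n\|,\|c_n\|\le\|y_n\|$. Since $G$ and $V$ are Lipschitzian, there is $K_0\ge1$ with
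$$t_{n+1}\le K_0(t_n+\alpha_n). \tag{3.4}$$
For the same reasons, for each $\tau>0$,
$$\|z_n\|+\|f_n\|+e_n\le Ct_n\quad\text{whenever }t_n\ge\tau. \tag{3.5}$$
Constants $C$ may depend on $\tau$, but not on $n$ or on the number $\varepsilon$ introduced in Step 2.

Omitting the index $n$ and using $x=z+a+b=w+d+\alpha f$, we obtain
$$2\langle d,x\rangle=2s+2\langle c,w\rangle+2\eta\|g\|^2-\|a\|^2+\|b\|^2+\|c\|^2+\|d\|^2+2\alpha\langle c,f\rangle.$$
Also $\|b\|^2+\|c\|^2=\frac12\|d-a\|^2+\frac12\|b-c\|^2$. Expanding $\|x_{n+1}\|^2$ now gives
$$t_{n+1}^2\le t_n^2-\bar\beta_nD_n-2\omega_n\langle f_n,x_n\rangle+4R_n, \tag{3.6}$$
where
$$D_n=N_n+2\eta_n\|g_n\|^2-\tfrac12\|a_n\|^2-\langle a_n,d_n\rangle+(\tfrac12+\beta_n)\|d_n\|^2,\qquad N_n=2s_n+\tfrac12\|b_n-c_n\|^2.$$

The term $N_n$ is what allows us to reach the critical step sizes. From $\langle c_n,w_n\rangle\ge0$ and $w_n=z_n-\alpha_nf_n-c_n$, we get
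$$\|c_n\|^2\le s_n+\|b_n-c_n\|\|z_n\|+\alpha_n\|f_n\|\|c_n\|.$$
Hence, along any subsequence with $t_n\ge\tau$,
$$N_n=o(t_n^2)\quad\Longrightarrow\quad\|b_n\|+\|c_n\|=o(t_n). \tag{3.7}$$

**Step 2.** We prove a convergence criterion.

Fix $\theta>0$. Given $\tau,\varepsilon>0$, consider two types of indices $n$ with $t_n\ge\tau$:

(a) $e_n\le\varepsilon t_n$ and $\langle F0,x_n\rangle\ge-\theta t_n^2$;

(b) $e_n>\varepsilon t_n$.

Since $\|f_n-Fx_n\|\le Ce_n$, an index of type (a) satisfies
$$\langle f_n,x_n\rangle\ge(\sigma-\theta-C\varepsilon)t_n^2. \tag{3.8}$$

*Suppose that $K\ge1$, $t_n\le E_n\le Kt_n$, and that positive numbers $\pi_n$ satisfy $\prod_{n\in\mathcal I}\pi_n\le K$ for all $\mathcal I$ and $\prod_{n\le j}\pi_n\to0$. Suppose also that, for every $\tau>0$ and every sufficiently small $\varepsilon>0$, we have $E_{n+1}\le\pi_nE_n$ for all large $n$ of type* (a) *or* (b)*. Then $x_n\to0$.*

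To see this, call $\tau$ *good* if, for all small $\varepsilon$, every $n$ with $t_n\ge\tau$ is of type (a) or (b). If $\tau$ is good, then $t_j<\tau$ for infinitely many $j$, because the products of the $\pi_n$ tend to zero. For large such $j$, (3.4) gives $t_{j+1}\le2K_0\tau$. Until the sequence next falls below $\tau$, it is bounded by $K^2t_{j+1}$. Thus
$$\limsup_{n\to\infty}t_n\le2K_0K^2\tau. \tag{3.9}$$

Every $\tau>\|F0\|/\theta$ is good, so $\{x_n\}$ is bounded. Suppose that some $\tau>0$ is not good. Then there are indices $n_k$ with $e_{n_k}\to0$ and $\langle F0,x_{n_k}\rangle<-\theta\tau^2$, and we may assume $x_{n_k}\rightharpoonup p$. Now
$$b_n/\lambda_n\in B_1z_n,\qquad g_n/\nu_n\in B_2p_n,\qquad c_n/r_n=(I-T)w_n.$$
If $n_k\to\infty$, then $z_{n_k}\rightharpoonup p$, $w_{n_k}\rightharpoonup p$ and $p_{n_k}\rightharpoonup Ap$. By (C5) and Lemma 2.1, $p\in\Omega$, which contradicts (3.1).

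This shows that, for every $\tau>0$ and all small $\varepsilon$, all but finitely many $n$ with $t_n\ge\tau$ are of type (a) or (b). The proof of (3.9) involves only large indices, so (3.9) holds for every $\tau>0$. Hence $x_n\to0$.

**Step 3.** We prove (i).

Put $\theta=(\sigma-\Lambda)/4$ and $s=\sigma-2\theta$. Choose $\vartheta>0$ with $(1+\vartheta)(\Lambda+\theta)<s$. We apply Step 2 with
$$E_n=t_n,\qquad\pi_n=\ell_n^{1+\vartheta}e^{-s\omega_n}.$$
The conditions on the products follow from the definition of $\Lambda$, (C2) and (C3).

Let $\Phi_n(y)=\|\beta_nx_n+\frac12\bar\beta_ny\|+\frac12\bar\beta_n\|y\|$. Lemmas 2.1 and 2.4 give
$$t_{n+1}\le\Phi_n(y_n),\qquad\Phi_n(z_n)\le\ell_nt_n. \tag{3.10}$$

*Indices of type* (a). Apply Lemma 2.2 with $x=x_n$ to the two pairs
$$(p,v)=(z_n,\alpha_nf_n),\qquad(p,v)=\Big(\frac{2\beta_nx_n+\bar\beta_nz_n}{1+\beta_n},\frac{\omega_nf_n}{1+\beta_n}\Big).$$
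In both cases $\|p-v-x_n\|\le\|y_n-x_n\|\le(\varepsilon+C\alpha_n)t_n$. Add the two inequalities with weights $\bar\beta_n/2$ and $(1+\beta_n)/2$. By (3.5), (3.8) and (3.10),
$$t_{n+1}\le\big[\ell_n-\omega_n(\sigma-\theta-C\varepsilon-C\alpha_n)\big]t_n\le(\ell_n-s\omega_n)t_n$$
for small $\varepsilon$ and large $n$. Since $1/\ell_n\ge1-\log\ell_n$, for large $n$ we have
$$\ell_n-s\omega_n\le\ell_ne^{-s\omega_n/\ell_n}\le\ell_n^{1+s\omega_n}e^{-s\omega_n}\le\pi_n.$$

*Indices of type* (b). We claim that there is $\delta>0$ such that $t_{n+1}\le(1-\delta)t_n$ for all large $n$ of type (b) with $\delta_n\le\delta$.

Otherwise there is a subsequence of type (b) along which $\delta_n\to0$ and, by (3.5) and (3.6), $D_n\le o(t_n^2)$. Completing a square gives
$$D_n=N_n+2\Big(\eta_n\|g_n\|^2-\frac{\|a_n\|^2}{\Theta(\beta_n)}\Big)+\frac{\|2\beta_na_n+(1+2\beta_n)(b_n+c_n)\|^2}{2(1+2\beta_n)}.$$
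By (3.3), the middle term is at least $-C\delta_nt_n^2$. So all three terms are $o(t_n^2)$. By (3.7), $b_n$ and $c_n$ are $o(t_n)$. The third term and (C3) then give $a_n=o(t_n)$, and the middle term and (C4) give $g_n=o(t_n)$. This contradicts $e_n>\varepsilon t_n$ and proves the claim.

For large $n$, we have $1-\delta\le e^{-s\omega_n}\le\pi_n$, which settles the case $\delta_n\le\delta$. If $\delta_n>\delta$, then (3.5) and (3.10) give $t_{n+1}\le(\ell_n+C\alpha_n)t_n$. By (2.3), this is at most $\pi_nt_n$ for large $n$. Step 2 now yields (i).

**Step 4.** We prove (ii).

Choose $\vartheta\in(0,1)$ with $(1+2\vartheta)\sigma<(1-\vartheta)\Lambda$, and let $M_n=M(\beta_n,h_n)$. By Lemma 2.3, there is $\delta>0$ such that $|M_n-\beta_n|\le(1+\vartheta)\bar\beta_n$ when $\delta_n\le\delta$. When $\delta_n>\delta$, we use $|M_n-\beta_n|\le2\ell_n$ and (2.3). In both cases, for large $n$,
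$$|M_n-\sigma\alpha_n(M_n-\beta_n)|>\ell_n^{1-\vartheta}e^{-(1+2\vartheta)\sigma\omega_n}.$$
For these $n$, choose $\lambda_n^*,\nu_n^*>0$ so that the modulus of
$$m_n=(1-\sigma\alpha_n)\,m(\beta_n,h_n;\lambda_n^*,\nu_n^*)+\sigma\alpha_n\beta_n$$
satisfies the same lower bound. By the definition of $\Lambda$, the products of the $|m_n|$ over intervals are unbounded, even after any initial segment is discarded. So there are intervals $\mathcal I_k=[j_k,n_k]$, $k\ge1$, with
$$j_1\ge1,\qquad j_{k+1}\ge n_k+2,\qquad\prod_{n\in\mathcal I_k}|m_n|\ge4^k.$$

Let $H_1=H_2$ be the space of square summable complex sequences. Let $Z$ multiply the $k$th coordinate by $\mathrm i\kappa_k$, where $\kappa_k\in(0,1]$ will be chosen below. Take
$$A=\sqrt L\,I,\quad B_1=Z,\quad B_2=-Z,\quad T=I-Z,\quad G=I,\quad\mu=\gamma=\sigma,\quad V\equiv x_0=(2^{-k})_{k\ge1}.$$
The operator $Z$ is bounded, skew and injective, so this is a problem with $\Omega=\{0\}$.

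We always take $r_n=\lambda_n$. Write the $k$th coordinate of $x_n$ as $2^{-k}\xi_n$. Then $\xi_0=1$ and
$$\xi_{n+1}=\big[(1-\sigma\alpha_n)m(\beta_n,h_n;\lambda_n\kappa_k,\nu_n\kappa_k)+\sigma\alpha_n\beta_n\big]\xi_n+\frac{\sigma\omega_n}{1+\mathrm i\lambda_n\kappa_k}. \tag{3.11}$$

We proceed by induction on $k$. Set $\lambda_n=\nu_n=1$ at all indices $n<j_k-1$ not treated so far. On $\mathcal I_k$, set $\lambda_n=\lambda_n^*/\kappa_k$ and $\nu_n=\nu_n^*/\kappa_k$. At $n=j_k-1$, set $\nu_n=1$ and consider the two choices $\lambda_n=1$ and $\lambda_n=\kappa_k^{-2}$.

As $\kappa_k\to0$, (3.11) gives $\xi_{j_k-1}\to1$. Consequently $\xi_{j_k}\to1$ for the first choice and $\xi_{j_k}\to\beta_{j_k-1}$ for the second. Fix $\kappa_k$ so small that the parameters on $\mathcal I_k$ are at least $1$ and the two values of $\xi_{j_k}$ differ by at least $c=\frac12\inf_n\bar\beta_n$.

On $\mathcal I_k$, the bracket in (3.11) equals $m_n$. So the two values of $\xi_{n_k+1}$ differ by at least $c4^k$. Keep the choice that gives the larger modulus. Then $\|x_{n_k+1}\|\ge c2^{k-1}$, and later choices do not affect this bound. This proves (ii).

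**Step 5.** We prove (iii).

By (i) and (ii), the convergence in (iii) is equivalent to $\Lambda=0$. Each of the conditions $\Lambda=0$ and (3.2) forces $\{h_n\}$ to be bounded. For bounded $\{h_n\}$, (2.2) and (2.3) show that $\log\ell_n$ lies between two positive constant multiples of $\delta_n^2$. By (C3), the same is true of $\omega_n$ and $\alpha_n$. Hence $\Lambda=0$ is equivalent to (3.2). □

Longer steps are possible when $B_2$ is a subdifferential, as in the split feasibility problem. We add a multiple of a Moreau envelope to the squared distance. Lyapunov functions of this kind are familiar for proximal gradient methods [1]. For convex minimization with one proximal mapping, a bound on the product of the step and the relaxation appears in Salzo [15]. Here $B_1$ and $T$ remain general.

**Theorem 3.2.** *Consider a problem with $B_2=\partial\psi$, where $\psi$ is proper, lower semicontinuous and convex. Assume* (C1)–(C5)*, $\eta_{n+1}-\eta_n\to0$, $\nu_{n+1}-\nu_n\to0$, and*
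$$\eta_nL\le4,\qquad\limsup_{n\to\infty}(1-\beta_n)\eta_nL<2.$$
*Then the sequence (1.2) converges strongly to $q$. If $T=I$, the condition $\eta_nL\le4$ can be omitted.*

*Proof.* We keep the preceding notation, with $q=0$ and $\min\psi=\psi(0)=0$. The sequence $\{h_n\}$ is bounded, so Steps 1 and 2 above apply. All estimates below are for large $n$.

Choose $\kappa\in(0,1]$ with $2-\bar\beta_nh_n\ge8\kappa$. Put
$$k_n'=\min\{(h_n-2)_+,(4-h_n)_+,\kappa\},\qquad k_n=(h_n-2)_++k_n'.$$
Then $k_{n+1}-k_n\to0$, and $k_n=2$ when $4-\kappa\le h_n\le4$. Define
$$\phi_n=\min_y\big\{\nu_n\psi(y)+\tfrac12\|Ax_n-y\|^2\big\}=\nu_n\psi(p_n)+\tfrac12\|g_n\|^2,\qquad E_n^2=t_n^2+\frac{2k_n}L\phi_n.$$
Since $0\le\phi_n\le Lt_n^2/2$, we have $t_n\le E_n\le Kt_n$ for some $K$.

**Step 1.** We estimate $E_{n+1}$.

The subgradient inequality gives $0\le\psi(p_n)\le\langle g_n,p_n\rangle/\nu_n\le Cs_n$. Testing the minimum that defines $\phi_{n+1}$ at $p_n$ gives
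$$\phi_{n+1}\le\nu_{n+1}\psi(p_n)+\tfrac12\|g_n-\bar\beta_nA(d_n+\alpha_nf_n)\|^2.$$
It follows that $\phi_{n+1}\le C(s_n+\|g_n\|^2+\|d_n\|^2+R_n)$ and
$$\phi_{n+1}\le\phi_n+o(1)s_n-\frac{\bar\beta_n}{\eta_n}\langle a_n,d_n\rangle+\frac{L\bar\beta_n^2}2\|d_n\|^2+CR_n.$$
Combining these bounds with (3.6), we obtain
$$E_{n+1}^2\le E_n^2-\bar\beta_nD_n'-2\omega_n\langle f_n,x_n\rangle+CR_n+o(1)s_n+C|k_{n+1}-k_n|(\|g_n\|^2+\|d_n\|^2), \tag{3.12}$$
where
$$D_n'=D_n+\frac{2k_n}{h_n}\langle a_n,d_n\rangle-k_n\bar\beta_n\|d_n\|^2.$$

**Step 2.** We bound $D_n'$ from below.

Let $S_n=\eta_n\|g_n\|^2-\|a_n\|^2/\max\{h_n,2\}$, which is nonnegative by (3.3). We omit the index $n$. If $h\le2$, then
$$D'=N+2S+\tfrac12\|b+c\|^2+\beta\|d\|^2.$$
If $h>2$, substituting $k=h-2+k'$ and $d-a=b+c$ gives
$$D'=N+2S+\frac{4-h}{2h}\|b+c\|^2+\frac{h-1+k'}h(2-\bar\beta h)\|d\|^2-\frac{2k'}h\langle b+c,d\rangle.$$
For $2<h\le4$, use $2\langle b+c,d\rangle\le\frac14\|b+c\|^2+4\|d\|^2$ and $k'\le\min\{4-h,\kappa\}$ to get
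$$D'\ge N+2S+\frac{4-h}{16}\|b+c\|^2+2\kappa\|d\|^2.$$
If $T=I$ and $h>4$, then $c=0$ and $k'=0$, so
$$D'\ge2s+2S+\frac2h\|b\|^2+4\kappa\|d\|^2.$$
Thus, in every case,
$$W_n:=N_n+S_n+\|d_n\|^2\le CD_n'.$$

These bounds also give $\|b_n+c_n\|^2\le CD_n'$ whenever $T=I$ or $h_n\le4-\kappa/2$. At such indices,
$$\|g_n\|^2\le C(S_n+\|d_n\|^2+\|b_n+c_n\|^2)\le CD_n'.$$
At all other large indices, $k_{n+1}=k_n=2$. So the last two terms of (3.12) are at most $o(1)D_n'$. Hence, for some $c_0>0$,
$$E_{n+1}^2\le E_n^2-c_0W_n-2\omega_n\langle f_n,x_n\rangle+CR_n. \tag{3.13}$$

**Step 3.** We apply the convergence criterion with $\theta=\sigma/4$.

At indices of type (a), $R_n\le C(\varepsilon+\alpha_n)\omega_nt_n^2$. So, for small $\varepsilon$, (3.8) and (3.13) give
$$E_{n+1}^2\le E_n^2-\sigma\omega_nt_n^2. \tag{3.14}$$

At large indices of type (b), $W_n/t_n^2$ is bounded away from zero. Indeed, suppose $W_n=o(t_n^2)$ along a subsequence. Then $b_n,c_n,d_n$ are $o(t_n)$ by (3.7). Hence $a_n=o(t_n)$, and the definition of $S_n$ gives $g_n=o(t_n)$, a contradiction. The last two terms of (3.13) are $O(\alpha_nt_n^2)$, so (3.14) holds for type (b) as well.

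The criterion applies with $\pi_n=\exp(-\sigma\omega_n/(2K^2))$, and $x_n\to0$. □

Now let $\beta_n\equiv\beta\in(0,1)$ and $\eta_nL\equiv h$. Call $h$ *admissible* for a class of problems if $x_n\to q$ for every problem in the class, every $x_0$, every $\{\alpha_n\}$ satisfying (C1) and (C2), and all constant positive resolvent parameters.

**Theorem 3.3.** *Let $0<\beta<1$ and $h>0$.*

(i) *$h$ is admissible for all problems if and only if $h\le\Theta(\beta)$.*

(ii) *$h$ is admissible for the problems in which $B_2$ is a subdifferential if and only if $h\le4$ and $(1-\beta)h<2$. If in addition $T=I$, the exact condition is $(1-\beta)h<2$.*

(iii) *If $h>\Theta(\beta)$, there are a problem in the plane with $B_2$ a normal cone operator, and periodic positive sequences $\{\eta_n\},\{\lambda_n\},\{r_n\}$ with $\eta_nL\le h$, for which (1.2) with $\beta_n\equiv\beta$ and $\nu_n\equiv1$ has an unbounded orbit.*

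*Proof.* Sufficiency in (i) and (ii) follows from Theorems 3.1 and 3.2. In all the examples below, $A=\sqrt L\,I$, $G=I$, $\mu=\gamma=\sigma\le1$ and $\Omega=\{0\}$. Unless stated otherwise, $V=0$.

(i) Let $h>\Theta(\beta)$. By Lemma 2.3, choose $s,t>0$ such that $m=m(\beta,h;s,t)$ has $|m|>1$. On $\mathbb C$, let $B_1=-B_2=I-T$ be multiplication by $\mathrm i$, and take $\lambda_n=r_n=s$ and $\nu_n=t$. Then
$$x_{n+1}=[m-\sigma\alpha_n(m-\beta)]x_n.$$
For small $\sigma$ and $x_0\neq0$, this sequence is unbounded.

(ii) Let $\bar\beta h\ge2$. On $\mathbb R$, take $B_1=0$, $T=I$, $B_2=N_{\{0\}}$ and $V\equiv v$. Then
$$x_{n+1}=[\beta+\bar\beta(1-\sigma\alpha_n)(1-h)]x_n+\bar\beta\sigma\alpha_nv.$$
If $\bar\beta h>2$, this diverges for $v=0$, $x_0=1$ and small $\sigma$.

If $\bar\beta h=2$, take $v=1$ and $\sigma=1/2$. Let $\alpha_n=(n+2)^{-1}$ for odd $n$ and $\alpha_n=(n+2)^{-2}$ for even $n$. The numbers $\xi_n=(-1)^nx_n-\bar\beta/(1+\beta)$ satisfy
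$$\xi_{n+1}=\big(1-\tfrac12(1+\beta)\alpha_n\big)\xi_n+O(n^{-2}).$$
Thus $\xi_n\to0$, and $\{x_n\}$ does not converge.

Now let $h>4$. In $\mathbb R^2$, let $e=(1,0)$, and let $Q$ be the line through $0$ at a small angle $\phi>0$. The vector $u=e-h(e-P_Qe)$ has $\|u\|^2=1+h(h-2)\sin^2\phi$ and polar angle $\phi'=h\phi+O(\phi^3)$. Let $Q'$ be the line at angle $\phi'/2$, and take $B_2=N_Q$, $B_1=N_{Q'}$ and $T=P_{\mathbb Re}$.

The rank one operator $TP_{Q'}(I-h(I-P_Q))$ has the eigenvector $e$, with eigenvalue
$$\|u\|\cos^2(\phi'/2)=1+\tfrac14h(h-4)\phi^2+O(\phi^4)>1.$$
Since $T_r=T+(I-T)/(1+r)\to T$, the operator $T_rP_{Q'}(I-h(I-P_Q))$ has a real eigenvalue $\chi>1$ for large $r$. Starting from a corresponding eigenvector, we get $x_{n+1}=[\beta+\bar\beta(1-\sigma\alpha_n)\chi]x_n$, which is unbounded.

(iii) Use the example in (i), but with $B_2=N_Q$ and $Q=\mathbb R(1+\mathrm it)$. Since $P_Q1=1/(1-\mathrm it)$, a step with $\eta_nL=h$, $\lambda_n=r_n=s$ and $\alpha_n=0$ maps $1$ to $m$.

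Write $m=|m|e^{\mathrm i\phi}$ with $0<\phi\le2\pi$. Follow this step by $j$ steps with $\eta_nL=j^{-2}$ and $\lambda_n=r_n=\phi/(2\bar\beta j)$. For $\alpha_n=0$, each of them equals $(1-\mathrm i\phi/j)I+O(j^{-2})$. As $j\to\infty$, the product $U$ of all $j+1$ steps therefore tends to an operator with eigenvalue $|m|>1$. Fix $j$ so that $U$ has spectral radius greater than $1$, and repeat these parameters periodically.

Split the plane into the spectral subspace $X\ne\{0\}$ for the eigenvalues of $U$ of modulus greater than $1$ and its invariant complement $X'$. In suitable norms, $U$ expands $X$ by a factor at least $\chi>1$ and has norm less than $\chi$ on $X'$. Every operator close enough to $U$ then preserves the cone $\{\|x_{X'}\|\le\|x_X\|\}$ and multiplies $\|x_X\|$ on it by at least $(1+\chi)/2$. For small $\sigma$, this applies to every period of (1.2). Hence each nonzero $x_0\in X$ has an unbounded orbit. □

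Theorem 3.1 also gives the sharp second term of the step size bound.

**Corollary 3.4.** *Assume* (C1)–(C5) *and*
$$\eta_nL\le\frac{2+4\beta_n}{1+\beta_n}+\frac{4\beta_n}{1+\beta_n}\sqrt{s\alpha_n}. \tag{3.15}$$
*If $0\le s<\sigma$, then $x_n\to q$. In particular, if $V=0$, $G=I$, $\mu=1$ and $s<1$, then $\{x_n\}$ converges strongly to the point of $\Omega$ of least norm. If equality holds in (3.15) with $s>\sigma$, then convergence fails for some problem with this $\sigma$ and some resolvent parameters satisfying* (C5).

*Proof.* In the case of equality, (2.2) gives $\log\ell_n=(s+o(1))\omega_n$, so $\Lambda=s$. In general, $\Lambda\le s$ by monotonicity. Apply Theorem 3.1. For $F=I$, (3.1) says that $q=P_\Omega0$. □

The same enlargement holds for self-adaptive steps of the type introduced by López et al. [11], which do not require $\|A\|$.

**Corollary 3.5.** *Assume* (C1)–(C3) *and* (C5)*. Let $\{h_n\}$ satisfy $\inf h_n>0$, and suppose that the number $\Lambda$ computed from $\{h_n\}$ is less than $\sigma$. With $g_n=(I-J_{\nu_n}^{B_2})Ax_n$, take*
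$$\eta_n=h_n\|g_n\|^2/\|A^*g_n\|^2$$
*if $A^*g_n\ne0$, and $\eta_n=1$ otherwise. Then $x_n\to q$.*

*Proof.* We have $\eta_n\ge\min\{1,h_n/L\}$, so (C4) holds. Inequality (3.3) also holds, and it is the only relation between $h_n$ and $\eta_n$ used in Steps 1–3 of the proof of Theorem 3.1. □

**Remark 3.6.** 1) Theorem 3.1 contains [9, Theorem 3.1] and improves it in the following respects.

(a) The bound $\eta_nL<1$ is replaced by the necessary and sufficient condition (3.2).

(b) All four slow variation conditions are removed.

(c) The restrictions on $\mu$, $\gamma$ and the constants of $G$ and $V$ are replaced by strong monotonicity of $\mu G-\gamma V$.

The main contribution is (a). For steps uniformly below $\Theta(\beta_n)/L$, improvements such as (b) and (c) can be obtained by established methods.

2) Let $\beta_n=1/2$ and $\alpha_n=1/(n+2)$. Then $\eta_nL=8/3+o(n^{-1/2})$ satisfies (3.2). It still does so if $\eta_nL$ is changed to any fixed positive number at the indices $n=2^{k^2}$, $k\ge1$. Indeed, an interval containing $j+1$ of these indices has $\sum\alpha_n\ge j^2\log2-1$. If $B_2$ is a subdifferential and $\nu_n$ is constant, every constant step $\eta<4/L$ is allowed.

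3) We have $\Theta(\beta)<\min\{4,2/(1-\beta)\}$ for $0<\beta<1$. Hence Theorem 3.3 (iii) shows that the condition $\eta_{n+1}-\eta_n\to0$ cannot be deleted from Theorem 3.2.

4) The example in Theorem 3.1 (ii) uses resolvent parameters that need not vary slowly. For constant resolvent parameters, we have proved necessity only for constant $\beta_n$ and $\eta_n$ (Theorem 3.3). The borderline case $\Lambda=\sigma>0$ is left open, which does not affect Theorem 3.1 (iii). We make no claim that the longest admissible steps give the fastest convergence.
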